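# High-Rate Reliability Function of AMP with Short Component Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A code of finite length cannot keep the decoding tunnel of approximate message passing (AMP) open down to zero error. This paper asks how small the residual error can be at a given rate. We consider a real large random matrix system whose input consists of independently coded blocks of length $n$, possibly of different rates. The matrix dimensions tend to infinity before $n$ does. We treat Gaussian signaling, and BPSK under a monotonicity condition that holds whenever the load satisfies $\beta\le 4/3$ or $snr\le4$. In both cases we determine the best exponent of the per-block error probability $\epsilon$, for exponents up to the critical exponent of the scalar channel. It is given by a truncated area property, and it vanishes linearly at capacity. There is therefore no dispersion penalty: for $\log n\ll\log(1/\epsilon)\ll n$, the gap to capacity is asymptotic to $\log(1/\epsilon)/(\kappa n)$, where $\kappa=\beta\,snr/(2+snr)$ for Gaussian signaling. For BPSK in the same range, AMP attains the exponent of the optimal receiver exactly up to the rate of cascaded detection and decoding. Its slope at capacity drops to zero if all blocks use one linear code.

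## I. INTRODUCTION

We study communication over the large random matrix system (LRMS)

$$\mathbf y=\mathbf A\mathbf x+\mathbf w. \tag{1}$$

Here $\mathbf A\in\mathbb R^{M\times N}$ has independent and identically distributed (IID) $\mathcal N(0,1/M)$ entries and is known only to the receiver. The noise is $\mathbf w\sim\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I)$, where $\gamma=snr$, and the load $\beta=N/M$ is fixed.

Liu, Liang, Ma and Ping [1] analyzed AMP [2] with an *a posteriori* probability (APP) decoder inside the loop. Assuming state evolution (SE) and a single crossing of the un-coded transfer curves, they showed that AMP approaches the constrained capacity $C$ when the decoder curve is matched to the detector curve. The principle has since been extended to other matrices [3].

Error-free detection in [1] requires the tunnel between the two curves to stay open until the mean square error is zero. No nontrivial code of finite length can do this, because its minimum mean square error (MMSE) is positive at every SNR. This raises a question that the area property does not answer:

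*How small can the error at the end of the tunnel be, for a given rate and code length?*

We answer it when $\mathbf x$ consists of many coded blocks of length $n$, as when many users send short packets. We let $N\to\infty$ first, so that SE is a theorem, and measure the fraction $\epsilon$ of wrong blocks.

On a point-to-point Gaussian channel, a code of length $n$ loses about $\sqrt{2V\log(1/\epsilon)/n}$ in rate, where $V$ is the dispersion [4]. One might expect AMP to pay this loss along the whole tunnel. In fact it pays only for a small corner at the end.

The closest finite-length analyses concern particular codes.

- Liu, Hsieh and Venkataramanan [5] characterize the per-user error of AMP for a given short code.
- Müller [6] studies soft cancellation with short random codes and optimizes power profiles numerically, following [7].
- For sparse superposition codes with section size $B$, Joseph and Barron [8] describe a power allocation that reduces the gap from order $1/\sqrt{\log B}$ to roughly $1/\log B$. This is a precursor of the effect found here. Error bounds for these codes under AMP are given in [9].

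To our knowledge, no earlier work determines the optimum over all component codes. Our contributions are as follows.

- We determine the reliability function of AMP, up to the critical exponent, for Gaussian signaling and for BPSK under Assumption 1 below. It is linear in $C-R$ near capacity. For other finite constellations satisfying Assumption 1, we determine the gap to capacity within a constant factor when $\log n\ll\log(1/\epsilon)\ll n$.
- The converse rests on a strengthened sphere-packing bound. At a given error exponent, no binary code has a worse decoding threshold than a random code.
- For BPSK in the same range, we find exactly when AMP has the exponent of the optimal receiver. We also show that a single linear code cannot have a positive slope at capacity.

## II. PRELIMINARIES

Logarithms are natural. The symbols $K,c>0$ denote constants that do not depend on $n$, on the code or on the target exponent, unless stated otherwise. We take $n$ sufficiently large throughout, and write $h(u)=u-1-\log u$.

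### A. Area Property

The input law $P_X$ is either $\mathcal N(0,1)$ or a zero-mean, unit-variance law on a finite constellation $\mathcal S$. Let $W_\rho$ be the scalar channel $y=\sqrt\rho\,x+z$ with $z\sim\mathcal N(0,1)$. Denote its posterior mean by $\eta_{\mathcal S}$ and its MMSE by $\omega_{\mathcal S}(\rho)$. By the I-MMSE relation [10], its mutual information is $C_{\mathcal S}(\rho)=\frac12\int_0^\rho\omega_{\mathcal S}$.

The transfer function of the linear detector and its inverse are

$$\phi(v)=(\beta v+\gamma^{-1})^{-1},\qquad \psi(\rho)=\beta^{-1}(\rho^{-1}-\gamma^{-1}).$$

Put $g=\psi/\omega_{\mathcal S}$, and let $\rho^*\in(0,\gamma)$ be the smallest solution of $g(\rho)=1$.

**Assumption 1.** $g'<0$ on $[\rho^*,\gamma]$.

**Lemma 1.** Assumption 1 holds in each of the following cases:

1. Gaussian signaling;
2. any constellation with $\beta\sup_\rho\rho^2|\omega_{\mathcal S}'(\rho)|<1$;
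3. BPSK with $\beta\le4/3$ or $\gamma\le4$.

*Proof:* See Appendix A. ∎

Assumption 1 is in force from now on. It implies that the curves cross only once. Define

$$\omega^*=\min\{\omega_{\mathcal S},\psi\},\qquad F(\theta)=\frac12\int_0^\theta\omega^*(\rho)\,d\rho .$$

For IID inputs, $\lim N^{-1}I(\mathbf x;\mathbf y|\mathbf A)=C=F(\gamma)$. This is the replica formula [11], [12] in the area form of [1]. Direct integration gives

$$C-F(\theta)=\frac{h(\theta/\gamma)}{2\beta},\qquad \rho^*\le\theta\le\gamma. \tag{2}$$

We use the real model because the SE theorem that we need is stated for it. The complex QPSK recursion of [1] coincides with the BPSK recursion here, with each complex symbol counted as two real ones.

### B. Multi-Rate Codes and AMP

A *multi-rate code* of length $n$ is a finite family of component codes $\mathcal C_k$ with weights $\lambda_k$ summing to one. Each component is a list of words in $\mathbb R^n$, with repetitions allowed. Its rate $r_k=n^{-1}\log|\mathcal C_k|$ is at most a fixed constant $r_0\ge C_{\mathcal S}(\gamma)$.

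The vector $\mathbf x$ has $N/n$ blocks carrying independent uniform messages. An asymptotic fraction $\lambda_k$ of the blocks, in known positions, use $\mathcal C_k$. The input constraints are:

- *Gaussian signaling:* every word has squared norm at most $n$.
- *BPSK:* every word lies in $\{\pm1\}^n$.
- *Other constellations:* every word lies in $\mathcal S^n$, and the symbol frequencies averaged over the whole family equal $P_X$.

Let $R$, $\omega(\rho)$ and $p(\rho)$ be the $\lambda$-averages of the component rates, per-symbol MMSEs and maximum-likelihood (ML) error probabilities on $W_\rho$. Applying $\eta_{\mathcal S}$ symbol by symbol shows that $\omega\le\omega_{\mathcal S}$. The I-MMSE relation and Fano's inequality give

$$R\le\frac12\int_0^\rho\omega+r_0\,p(\rho)+\frac{\log2}{n}. \tag{3}$$

Starting from $\mathbf s^0=\mathbf 0$ with no initial memory term, AMP computes

$$\mathbf u^t=\mathbf y-\mathbf A\mathbf s^t+\beta\rho^{t-1}v^t\,\mathbf u^{t-1},\qquad \mathbf r^t=\mathbf s^t+\mathbf A^{\mathsf T}\mathbf u^t,\qquad \mathbf s^{t+1}=\eta_t(\mathbf r^t).$$

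Here $\eta_t$ is the blockwise APP mean for noise variance $1/\rho^t$. The parameters are $\rho^t=\phi(v^t)$ and $v^{t+1}=\omega(\rho^t)$, with $v^0$ the average input power. Decisions are made by nearest-codeword decoding of each block of $\mathbf r^t$.

**Lemma 2.** Let $N\to\infty$ and then $t\to\infty$. The expected fraction of wrong blocks tends to $P_{\rm AMP}=p(\rho_\infty)$, where $\rho_\infty$ is the smallest fixed point of $\phi\circ\omega$. Moreover, $\omega\le\omega^*$ on $(0,\rho_\infty]$.

*Proof:* See Appendix A. ∎

Let $R^*(n,\epsilon)$ be the supremum of $R$ over multi-rate codes of length $n$ with $P_{\rm AMP}\le\epsilon$. The *reliability function of AMP* is

$$E_{\rm AMP}(R)=\sup\Big\{E>0:\ \liminf_{n\to\infty}R^*(n,e^{-nE})\ge R\Big\}. \tag{4}$$

### C. Error Exponent of the Scalar Channel

For a finite constellation, let $P_n=P_X^{\otimes n}$. For Gaussian signaling, let $P_n$ be $P_X^{\otimes n}$ conditioned on $n-1\le\|\mathbf x\|^2\le n$. In both cases $P_n\le K\sqrt n\,P_X^{\otimes n}$.

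Let $E_r(R)$ be the random-coding exponent of this ensemble on $W_\gamma$. We use the following classical facts [13, Chs. 5 and 7].

- The average ML error probability at rate $r$ is at most $Kn\,e^{-nE_r(r)}$.
- $E_r$ is convex and strictly decreasing on $[0,C_{\mathcal S}(\gamma)]$.
- $E_r(R)\sim(C_{\mathcal S}(\gamma)-R)^2/(2V)$ as $R\uparrow C_{\mathcal S}(\gamma)$. For a finite constellation, $V$ is the variance of the information density. For Gaussian signaling, $V=\gamma(\gamma+2)/(2(1+\gamma)^2)$.
- For Gaussian signaling and BPSK, $E_r$ equals the sphere-packing exponent above the critical rate $R_{\rm cr}>0$.

Put $E_{\rm cr}=E_r(R_{\rm cr})$. For $0\le E<E_r(0)$, define $\theta_E\in(0,\gamma]$ by

$$E_r\big(C_{\mathcal S}(\theta_E)\big)=E .$$

Thus $\theta_E$ is the SNR threshold of a random code that has exponent $E$ at SNR $\gamma$.

**Lemma 3.** Fix $E_1<E_r(0)$. On $[0,E_1]$, we have $c\sqrt E\le\gamma-\theta_E\le K\sqrt E$, and $E\mapsto F(\theta_E)$ is Lipschitz. As $E\to0$,

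$$C-F(\theta_E)\sim\frac E\kappa,\qquad \kappa=\frac{\beta\gamma^2\omega_{\mathcal S}(\gamma)^2}{2V}. \tag{5}$$

For Gaussian signaling, $\kappa=\beta\gamma/(2+\gamma)$.

*Proof:* See Appendix A. ∎

## III. RELIABILITY FUNCTION OF AMP

### A. Truncated Area Property

Capacity is the whole area under $\omega^*$. Our main result says that asking for exponent $E$ removes the part of that area to the right of $\theta_E$, and nothing else.

**Theorem 1 (Truncated Area Property).** Suppose that Assumption 1 holds and $n^{-1}\log n\le E\le E_{\rm cr}$.

(a) For every signaling in Section II,
$$R^*(n,e^{-nE})\ge F(\theta_E)-K\frac{\log n}{n}.$$

(b) For Gaussian signaling and BPSK,
$$R^*(n,e^{-nE})\le F(\theta_E)+K\sqrt{\frac{E\log n}{n}}.$$

Part (a) is proved in Appendix B and part (b) in Section III-C.

**Corollary 1 (Reliability Function).** Consider Gaussian signaling, or BPSK under Assumption 1. For $F(\theta_{E_{\rm cr}})<R<C$,

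$$E_{\rm AMP}(R)=E_r\big(C_{\mathcal S}(F^{-1}(R))\big). \tag{6}$$

In particular, $E_{\rm AMP}(R)\sim\kappa\,(C-R)$ as $R\uparrow C$.

**Corollary 2 (No Dispersion Penalty).** Suppose that Assumption 1 holds. For fixed $a\ge1$, we have $R^*(n,n^{-a})=C+O(n^{-1}\log n)$. If $\log n\ll\log(1/\epsilon)\ll n$, then

$$\frac{1-o(1)}{\beta}\ \le\ \frac{n\,[C-R^*(n,\epsilon)]}{\log(1/\epsilon)}\ \le\ \frac{1+o(1)}{\kappa}. \tag{7}$$

For Gaussian signaling and BPSK, the middle expression tends to $1/\kappa$.

The linear law has a simple picture. The exponent $E$ forces the decoder curve to vanish a distance of order $\sqrt E$ before $\gamma$. Since $\psi$ vanishes linearly at $\gamma$, the lost region is a triangle with area of order $E$.

This does not conflict with the sphere-packing bound for length $N$, because the exponent is measured in the component length. In this respect it resembles the constraint-length exponent of convolutional codes [14].

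### B. Achievability

We give each block a random threshold $\Theta$ with $\Pr(\Theta\ge\rho)=\min\{1,g(\rho)\}$, cap it near $\theta_E$, and use a random code of rate slightly below the capacity at that threshold. Rate allocation for successive cancellation [15] and curve shaping by mixtures of codes [16] are established ideas. What we add is the finite-length analysis.

The threshold of each block fluctuates by order $n^{-1/2}$. The linear detector sees only the average over blocks, and the threshold distribution is smooth in the interior of the tunnel. The fluctuations therefore cancel to first order and leave an $O(1/n)$ term.

For BPSK, the component codes can be taken linear.

### C. Converse

The ordinary sphere-packing bound limits only the rate of a component code. That is not enough here, since a low-rate code can have a transfer curve extending far to the right. The next result bounds where the curve can lie.

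**Proposition 1.** There is a constant $K_0$ with the following property. Let $n^{-1}\log n\le E\le E_{\rm cr}$, and put

$$D=\Big(E-K_0\sqrt{E\log n/n}\Big)_+ .$$

Every multi-rate code with $p(\gamma)\le e^{-nE}$ satisfies

$$R\le\frac12\int_0^\theta\omega+\frac Kn. \tag{8}$$

For Gaussian signaling and BPSK, one may take $\theta=\theta_D$. For every signaling, one may take the solution $\theta\le\gamma$ of $h(\gamma/\theta)=2D$.

*Proof:* See Appendix C. ∎

In particular, any binary code with exponent $E\le E_{\rm cr}$ at SNR $\gamma$ leaves only $O(1)$ nats of equivocation at SNR $\theta_E+o(1)$, whatever its rate.

*Proof of Theorem 1(b):* Suppose that $P_{\rm AMP}\le e^{-nE}$. Then $p(\gamma)\le p(\rho_\infty)\le e^{-nE}\le1/n$. Apply (3) at $\rho_\infty$ and apply (8), keeping the one with the smaller upper limit. Lemma 2 gives

$$R\le\frac12\int_0^{\min\{\rho_\infty,\theta\}}\omega+\frac Kn\le F(\theta)+\frac Kn. \tag{9}$$

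Take $\theta=\theta_D$ and use the Lipschitz property in Lemma 3. ∎

*Proof of the corollaries:* Corollary 1 follows from Theorem 1, (5) and the monotonicity of $R^*$ in $\epsilon$. The first claim of Corollary 2 follows from Theorem 1(a), Lemma 3 and (9).

Now let $E=n^{-1}\log(1/\epsilon)$ with $n^{-1}\log n\ll E\ll1$. Both error terms in Theorem 1 are $o(E)$. This gives the upper bound in (7), and the limit $1/\kappa$ for Gaussian signaling and BPSK. For the lower bound, use (9) with $h(\gamma/\theta)=2D\sim2E$. Since $h(\theta/\gamma)\sim h(\gamma/\theta)$ as $\theta\to\gamma$, (2) gives $C-F(\theta)\sim E/\beta$. ∎

## IV. RELIABILITY COMPARISONS

This section concerns BPSK.

### A. Comparison with the Optimal Receiver

Define $E_{\rm opt}(R)$ as in (4), with $P_{\rm AMP}$ replaced by the limit superior, as $N\to\infty$, of the smallest expected fraction of wrong blocks over all receivers. The rate of cascaded AMP and decoding in [1] is $R_{\rm AMP\text{-}DEC}=C_{\mathcal S}(\rho^*)$.

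**Theorem 2.** Consider BPSK under Assumption 1. For $0<R<C$, we have $E_{\rm opt}(R)\ge E_r(R)$, with equality if $R>R_{\rm cr}$. Consequently, for $F(\theta_{E_{\rm cr}})<R<C$,

$$E_{\rm AMP}(R)=E_{\rm opt}(R)\quad\Longleftrightarrow\quad R\le R_{\rm AMP\text{-}DEC}.$$

*Proof:* See Appendix D. ∎

Since $C<C_{\mathcal S}(\gamma)$, the optimal exponent stays bounded away from zero as $R\uparrow C$. The decay in Corollary 1 is thus a cost of AMP and not of the channel. The near-perfect interference cancellation behind this was observed for many-user channels in [17].

### B. Comparison with a Single Linear Code

The designs in [1] shape the curve with a single linear code. The next inequality shows that a low transfer curve limits how fast the error probability can fall.

**Proposition 2.** For any single code of length $n$ with at least two distinct words, and $0<\theta<\gamma$,

$$p(\theta)\log\frac1{p(\gamma)}\le\log2+\frac{n(\gamma-\theta)^2}{8\int_0^\theta d\rho/\omega(\rho)} .$$

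Define $E_{\rm lin}(R)$ as in (4), with all blocks required to use the same binary linear code.

**Theorem 3.** Consider BPSK under Assumption 1. For $0<R<C$ and $\theta=F^{-1}(R)$,

$$E_{\rm lin}(R)\le\frac{(\gamma-\theta)^2}{8\int_0^\theta d\rho/\omega^*(\rho)}.$$

As $R\uparrow C$, the right side is asymptotic to $(C-R)/\log\frac1{C-R}$.

*Proof of Proposition 2 and Theorem 3:* See Appendix E. ∎

Hence a family of linear codes of different rates has slope $\kappa>0$ at capacity, whereas one linear code has slope zero.

## V. CONCLUSION

With short component codes and an infinitely large matrix, reliability costs AMP only a corner of the capacity area. This gives the exact high-rate reliability function for Gaussian signaling, and for BPSK under Assumption 1.

We have not determined the exact slope for larger constellations, the behavior when Assumption 1 fails, or the tightness of Theorem 3. The results also leave open the regime in which $n$ grows with $N$, and they use exact APP decoders, whose cost may be exponential in $n$.

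## APPENDIX A: PROOFS OF LEMMAS 1–3

*Lemma 1.* For Gaussian signaling, $\beta g=\rho^{-1}+1-\gamma^{-1}-\rho/\gamma$, which has a negative derivative.

In case 2, $\psi'<\omega_{\mathcal S}'<0$. Thus $0\le g\le1$ on $[\rho^*,\gamma]$, and there $\omega_{\mathcal S}\,g'=\psi'-g\omega_{\mathcal S}'\le\psi'-\omega_{\mathcal S}'<0$.

For BPSK, use $-\omega_{\mathcal S}'=\mathbb E[\mathrm{Var}(x|y)^2]$ [18]. Since $\int\mathrm{sech}^3=\pi/2$,

$$-\omega_{\mathcal S}'(\rho)=e^{-\rho/2}\,\mathbb E\,\mathrm{sech}^3(\sqrt\rho\,z)\le\sqrt{\pi/(8\rho)}\;e^{-\rho/2}.$$

Hence $\rho^2|\omega_{\mathcal S}'|\le\sqrt{\pi/8}\,(3/e)^{3/2}<3/4$, so case 2 covers $\beta\le4/3$.

Finally, $\mathrm{Var}(x|y)<1$ almost surely, so $-\omega_{\mathcal S}'/\omega_{\mathcal S}<1$. Also $-\psi'/\psi=[\rho(1-\rho/\gamma)]^{-1}\ge4/\gamma$. If $\gamma\le4$, then $g'<0$ on $(0,\gamma)$, and $g'(\gamma)=\psi'(\gamma)/\omega_{\mathcal S}(\gamma)<0$. ∎

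*Lemma 2.* We use the SE theorem of [19, Theorem 1 and Section 7]. It applies to uniformly Lipschitz denoisers whose normalized second moments converge. It states that uniformly Lipschitz test functions of $(\mathbf r^t,\mathbf x)$ differ, by a term vanishing in probability, from their expectations with $\mathbf r^t$ replaced by $\mathbf x+\mathbf z/\sqrt{\rho^t}$.

On each block, the Jacobian of $\eta_t$ is $\rho^t$ times a posterior covariance. It is therefore bounded for fixed $n$, and its mean trace gives the memory coefficient used above. The required limits exist by the law of large numbers over blocks. Decision boundaries are Lebesgue-null, so approximation by Lipschitz functions gives the limiting error $p(\rho^t)$.

The map $\phi\circ\omega$ is continuous and nondecreasing, and $v^0\ge\omega(0)$. Hence $\rho^t\uparrow\rho_\infty$, and $p(\rho^t)\to p(\rho_\infty)$ by continuity. On $(0,\rho_\infty]$ we have $\phi(\omega(\rho))\ge\rho$, which means $\omega\le\psi$. ∎

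*Lemma 3.* Put $f(E)=C_{\mathcal S}(\gamma)-C_{\mathcal S}(\theta_E)$. This function is increasing and concave, with $f(0)=0$ and $f(E)\sim\sqrt{2VE}$. The derivative $C_{\mathcal S}'=\omega_{\mathcal S}/2$ lies between positive constants on $[0,\gamma]$, which proves the first claim.

Concavity gives $f'(E)\le f(E)/E$. Thus, almost everywhere,

$$\Big|\frac{d}{dE}F(\theta_E)\Big|=\min\{1,g(\theta_E)\}\,f'(E)\le K(\gamma-\theta_E)\frac{f(E)}E\le K.$$

Finally, $(\gamma-\theta_E)^2\sim8VE/\omega_{\mathcal S}(\gamma)^2$, and (2) gives $C-F(\theta)\sim(\gamma-\theta)^2/(4\beta\gamma^2)$. This proves (5). ∎

## APPENDIX B: PROOF OF THEOREM 1(a)

Put

$$\delta=\frac{\log n}{n},\qquad d=K_1\sqrt\delta,\qquad E'=E+K_2\delta,\qquad\theta=\theta_{E'}.$$

The constant $K_1$ is chosen in Step 3. We then take $K_2\ge2$ so large that $\theta\le\gamma-2d$, which Lemma 3 allows.

**Step 1: The ensemble.** Draw $\Theta\in[\rho^*,\gamma]$ with $\Pr(\Theta\ge\rho)=g(\rho)$ on that interval. Put $U=C_{\mathcal S}(\min\{\Theta,\theta\})$. Then $U\ge c$ and

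$$\mathbb EU=\frac12\int_0^\theta\omega_{\mathcal S}\min\{1,g\}=F(\theta).$$

Let $r$ be the largest multiple of $(\log2)/n$ not exceeding $U-4\delta$. Draw $e^{nr}$ words independently from $P_n$. By Lemma 3, $\mathbb Er\ge F(\theta_E)-K\delta$.

Write $\bar\omega$ and $\bar p$ for the ensemble averages. Steps 2 and 3 show that

$$\bar\omega(\rho)<\psi(\rho),\qquad 0<\rho\le\gamma-1/n. \tag{10}$$

For $\rho<\rho^*$, this follows from $\bar\omega\le\omega_{\mathcal S}$. Assume $\rho\ge\rho^*$ from now on.

**Step 2: An estimator.** In this appendix, $\mathbf x$ is one block and $\mathbf y=\sqrt\rho\,\mathbf x+\mathbf z$. Let $Q_\rho$ be the output density of $W_\rho$ under $P_X$, and define

$$J=\frac1n\sum_i\log\frac{W_\rho(y_i|x_i)}{Q_\rho(y_i)},\qquad T=\frac1n\sum_i\big(x_i-\eta_{\mathcal S}(y_i)\big)^2 .$$

Uniformly in $\rho\in[\rho^*,\gamma]$, these variables have bounded fourth moments and satisfy

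$$|\mathbb EJ-C_{\mathcal S}(\rho)|+|\mathbb ET-\omega_{\mathcal S}(\rho)|+\mathrm{Var}\,J+\mathrm{Var}\,T\le K/n, \tag{11}$$

$$\Pr\big(|J-C_{\mathcal S}(\rho)|>u\big)\le Ke^{-cnu^2},\qquad0<u\le1. \tag{12}$$

For a finite constellation, $J$ and $T$ are averages of IID uniformly sub-exponential variables with exactly these means, and Bernstein's inequality applies [20]. For Gaussian signaling, both are rotation invariant. Given $\|\mathbf x\|$, we may therefore take $\mathbf x=(a,\dots,a)$ with $1-1/n\le a^2\le1$. The summands are again IID and uniformly sub-exponential, and their means are affine in $a^2$ with the stated values at $a^2=1$.

Consider the following estimator. If some codeword gives a value of $J$ above $r+3\delta$, output the first such word. Otherwise apply $\eta_{\mathcal S}$ to each symbol.

For every $\mathbf y$, the mean of $e^{nJ}$ over a word drawn from $P_X^{\otimes n}$ equals one. By Markov's inequality and the union bound, some wrong word passes the test with probability at most $K\sqrt n\,e^{-3n\delta}\le Kn^{-2}$. On that event the per-symbol squared error is at most $K$. Off that event it is $T\,\mathbf 1\{J\le r+3\delta\}$.

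Since $r+3\delta\le U-\delta$ and $U$ is independent of $(J,T)$,

$$\bar\omega(\rho)\le\mathbb E[T\,G(J+\delta)]+Kn^{-2},\qquad G(u)=\Pr(U\ge u). \tag{13}$$

**Step 3: The tunnel is open.** Define $\tilde G=g\circ C_{\mathcal S}^{-1}$ on $[C_{\mathcal S}(\rho^*),C_{\mathcal S}(\gamma)]$, and extend it to $\mathbb R$ by its tangent lines. Its derivative is Lipschitz. By Assumption 1, $-K\le\tilde G'\le-c$. Moreover,

$$G(u)\le\max\{\tilde G(u),0\}\le\tilde G(u)+K\big(u-C_{\mathcal S}(\gamma)\big)_+ . \tag{14}$$

*Case $\rho\le\gamma-d$.* Abbreviate $C_0=C_{\mathcal S}(\rho)$ and $\omega_0=\omega_{\mathcal S}(\rho)$, and write

$$T\tilde G(J)=\omega_0\tilde G(J)+(T-\omega_0)\tilde G(C_0)+(T-\omega_0)\big(\tilde G(J)-\tilde G(C_0)\big).$$

By Taylor's theorem and (11), the first term has mean $\omega_0g(\rho)+O(1/n)=\psi(\rho)+O(1/n)$. By (11) and the Cauchy–Schwarz inequality, the other two have mean $O(1/n)$. Since $\tilde G'\le-c$ and $\mathbb ET\ge c$,

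$$\mathbb E[T\tilde G(J+\delta)]\le\psi(\rho)+K/n-c\delta .$$

The last term of (14) contributes only when $J-C_0>cd$. By Hölder's inequality and (12), its contribution is at most $Kn^{-2}$ if $K_1$ is large. Since $\delta\gg1/n$, (13) gives (10).

*Case $\gamma-d\le\rho\le\gamma-1/n$.* Here $G(J+\delta)\le\mathbf 1\{J\le C_{\mathcal S}(\theta)\}$ and $C_0-C_{\mathcal S}(\theta)\ge cd$. For large $K_1$, (12) and (13) give

$$\bar\omega(\rho)\le Kn^{-2}<\frac1{\beta\gamma^2n}\le\psi(\rho).$$

**Step 4: The error at the end of the tunnel.** Every component has $r\le C_{\mathcal S}(\theta)$, so $\bar p(\gamma)\le Kn\,e^{-nE'}$.

Lowering the SNR to $\gamma-1/n$ shifts the output mean by a vector $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|^2\le K/n$. The likelihood ratio has $L^n$-norm $e^{(n-1)\|\boldsymbol\Delta\|^2/2}\le K$. Hölder's inequality gives

$$\bar p(\gamma-1/n)\le K\,\bar p(\gamma)^{1-1/n}\le Kn\,e^{-nE'}\le e^{-nE}.$$

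**Step 5: A finite family.** Put $a_0=0$ and $a_{j+1}=\phi(\bar\omega(a_j))$. By (10) and continuity, $a_m>\gamma-1/n$ for some finite $m$.

Associate with each code the vector consisting of its rate, its error probability at $\gamma-1/n$, its MMSEs at $a_0,\dots,a_{m-1}$ and, for a finite constellation, its symbol frequencies. By Carathéodory's theorem, the mean of this bounded random vector is a finite convex combination of its values.

That combination is a multi-rate code of rate $\mathbb Er$ satisfying the input constraint. By induction, $\rho_\infty\ge a_j$ for every $j\le m$. Hence $P_{\rm AMP}\le\bar p(\gamma-1/n)\le e^{-nE}$. ∎

For BPSK, the proof uses only pairwise independence of uniform words, so random cosets of linear codes suffice. A coset has the same $\omega$ and $p$ as its linear code.

## APPENDIX C: PROOF OF PROPOSITION 1

If $D=0$, use (3) at $\gamma$. Suppose $D>0$. We construct a memoryless test channel $\tilde W$, with output $\tilde{\mathbf y}$, that has two properties.

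(i) For every permitted component code, $I(\mathbf x;\tilde{\mathbf y})\le I(\mathbf x;\sqrt\theta\,\mathbf x+\mathbf z)$.

(ii) For every permitted word, $\Lambda=\log(\tilde W^n/W_\gamma^n)$ satisfies, under $\tilde W^n$,
$$\Pr\big(\Lambda>nD+K_3\sqrt{nD\log n}\big)\le1/n .$$

These properties suffice, by the change of measure of [21]. With $K_0=K_3+1$, the threshold in (ii) is at most $nE-\log n$. When used on $\tilde W$, the ML decoders for $W_\gamma$ therefore have average error at most

$$1/n+e^{nE-\log n}p(\gamma)\le2/n .$$

Fano's inequality, (i) and the I-MMSE relation now give (8).

### A. Gaussian Test Channels

Take $\tilde y=b(\sqrt\theta\,x+z)$ with $b>0$. Property (i) holds with equality. With $\mu=b\sqrt\theta-\sqrt\gamma$,

$$\Lambda=\tfrac n2h(b^2)+\tfrac12\mu^2\|\mathbf x\|^2+\tfrac12(b^2-1)(\|\mathbf z\|^2-n)+b\mu\langle\mathbf x,\mathbf z\rangle .$$

For arbitrary signaling, choose $b^2=\gamma/\theta$. Then $\mu=0$ and $\mathbb E\Lambda=nD$.

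For Gaussian signaling with $\theta=\theta_D$, choose $b$ to minimize $\frac12[h(b^2)+\mu^2]$. The minimizer solves $(1+\theta)b^2-\sqrt{\theta\gamma}\,b=1$, and the minimum is

$$\tfrac12\big(\gamma-b\sqrt{\theta\gamma}\big)-\log b .$$

This is Shannon's sphere-packing exponent at rate $\frac12\log(1+\theta)$ [22], so it equals $D$. Since $\|\mathbf x\|^2\le n$, we get $\mathbb E\Lambda\le nD$.

In both cases, $b\le K$ and $|b^2-1|+|\mu|\le K\sqrt D$. The Gaussian and chi-square tail bounds give (ii).

### B. The BPSK Test Channel

Let $\theta=\theta_D$. For $s\in(0,1]$, put

$$\alpha=\frac1{1+s},\qquad\Gamma(y)=\frac12\sum_{x=\pm1}W_\gamma(y|x)^\alpha,\qquad E_0(s)=-\log\int\Gamma^{1+s}.$$

By the parametric form of $E_r$ [13], we can choose $s$ so that

$$E_0'(s)=C_{\mathcal S}(\theta),\qquad E_0(s)-sE_0'(s)=D .$$

Define the symmetric channel $\tilde W(y|x)=e^{E_0(s)}W_\gamma(y|x)^\alpha\,\Gamma(y)^s$. With $\ell=\alpha\sqrt\gamma\,y$, its information density for uniform input is $j=\log\frac2{1+e^{-2x\ell}}$. Direct computation gives

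$$\mathbb Ej=E_0'(s),\qquad\log(\tilde W/W_\gamma)=E_0(s)-sj .$$

Hence $\mathbb E\Lambda=nD$ for every word.

We have $|j|\le\log2+2\sqrt\gamma|y|$, and $y$ has Gaussian tails uniformly in $s$. Also $D\ge cs^2$, because $E_0(s)-sE_0'(s)$ is nondecreasing and asymptotic to $Vs^2/2$ at zero. Bernstein's inequality gives (ii).

It remains to prove (i). For $W_\theta$, put $\ell=\sqrt\theta\,y$. In both channels, $|\ell|$ is independent of the input. Given $|\ell|$, each channel is a binary symmetric channel with crossover probability $q=(1+e^{2|\ell|})^{-1}$. The densities of $|\ell|$ are proportional to

$$e^{-\ell^2/(2\alpha^2\gamma)}\cosh^{1+s}\ell\quad\text{for }\tilde W,\qquad e^{-\ell^2/(2\theta)}\cosh\ell\quad\text{for }W_\theta .$$

Their log-ratio has the form $c_0+c_1\ell^2+s\log\cosh\ell$. This is strictly concave in $\ell^2$, because $\tanh(\ell)/\ell$ decreases.

Let $h_2$ be the binary entropy, and put $\nu=h_2(q)$, a strictly decreasing function of $|\ell|$. Let $\tilde f$ and $f$ be its densities under the two channels. By the concavity just shown, $\{\tilde f>f\}$ is a nonempty interval, with endpoints $\nu_1<\nu_2$. Both channels have capacity $\log2-\mathbb E\nu=C_{\mathcal S}(\theta)$. Thus every affine function of $\nu$ integrates to zero against $\tilde f-f$.

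For an input with probabilities $(a,1-a)$, the mutual information is $\mathbb E\Phi_a(\nu)$, where

$$\Phi_a(\nu)=h_2\big(a(1-q)+(1-a)q\big)-\nu .$$

By Mrs. Gerber's lemma [23], $\Phi_a$ is convex. Subtract from it the line through its values at $\nu_1$ and $\nu_2$. The remainder is nonpositive on $[\nu_1,\nu_2]$ and nonnegative outside. Therefore

$$\int\Phi_a\,(\tilde f-f)\le0 .$$

So $W_\theta$ is more capable than $\tilde W$. This last step is the convex-order comparison of [24].

The ordering passes to blocks [25]. Indeed, let $\mathbf y$ be the output of $W_\theta$, conditionally independent of $\tilde{\mathbf y}$ given $\mathbf x$. With $Z_i=(\tilde y_1,\dots,\tilde y_{i-1},y_{i+1},\dots,y_n)$, telescoping gives

$$I(\mathbf x;\tilde{\mathbf y})-I(\mathbf x;\mathbf y)=\sum_i\big[I(x_i;\tilde y_i|Z_i)-I(x_i;y_i|Z_i)\big]\le0 .$$

This proves (i). ∎

## APPENDIX D: PROOF OF THEOREM 2

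*Upper bound.* Reveal all blocks but one. The Gram matrix of the remaining $n$ columns tends to the identity, so no receiver has limiting error below $p(\gamma)$. Proposition 1 and $\omega\le\omega_{\mathcal S}$ then give $E_{\rm opt}(R)\le E_r(R)$ for $R>R_{\rm cr}$.

*Lower bound.* Fix $R<R_1<R_2<C$ and $0<E<E_1<E_r(R)$. In this proof, constants may depend on these numbers but not on $n$.

Give each of the $L=N/n$ blocks an independent IID codebook with $\lceil e^{nR}\rceil$ words. Its rate $r_n$ tends to $R$. Use joint ML decoding.

For a set $B$ of $\alpha L$ blocks, let $\mathbf A_B$ be the corresponding columns. Let $\mathcal F_B$ be the event that a message vector differing from the true one exactly on $B$ is at least as likely as the true one. There are at most $e^{\alpha Nr_n}$ such competitors, and on $B$ each is independent of the transmitted word.

*Small sets.* Choose $s\in[0,1]$ and $\gamma'<\gamma$ so that Gallager's function at SNR $\gamma'$ satisfies $E_0(s;\gamma')-sr_n\ge E_1$ for large $n$. By the restricted isometry property of Gaussian matrices [20], there is an $\alpha_0>0$, independent of $n$, with the following property. With probability tending to one, every submatrix with at most $\alpha_0N$ columns has least singular value at least $\sqrt{\gamma'/\gamma}$.

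On that event, for $\alpha\le\alpha_0$, the channel $\mathbf A_B\mathbf x_B+\mathbf w$ can be degraded to $\alpha N$ uses of $W_{\gamma'}$. Degradation cannot increase Gallager's function, so

$$\Pr(\mathcal F_B|\mathbf A)\le e^{-\alpha NE_1}.$$

There are at most $(e/\alpha)^{\alpha L}$ sets of this size. Put $\alpha_n=e^{2-nE_1}$. The sum over all sets with $\alpha_n\le\alpha\le\alpha_0$ is at most $Le^{-\alpha_nL}$, which tends to zero.

*Large sets.* For $\alpha>\alpha_0$, consider the information density

$$i_B=-\tfrac\gamma2\|\mathbf w\|^2-\log\mathbb E_{\mathbf x'}\exp\big(-\tfrac\gamma2\|\mathbf A_B(\mathbf x_B-\mathbf x')+\mathbf w\|^2\big),$$

where $\mathbf x'$ is uniform on $\{\pm1\}^{\alpha N}$. Markov's inequality gives

$$\Pr(\mathcal F_B)\le\Pr(i_B\le\alpha NR_1)+e^{-\alpha N(R_1-r_n)} .$$

By independence and exchangeability, the terms $I(x_i;\mathbf y|x_1,\dots,x_{i-1},\mathbf A)$ are nondecreasing in $i$. Hence $\mathbb Ei_B\ge\alpha I(\mathbf x;\mathbf y|\mathbf A)\ge\alpha NR_2$ for large $N$.

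By flipping column signs, we may fix $\mathbf x_B$. As a function of the standard Gaussian pair $(\sqrt M\mathbf A,\sqrt\gamma\,\mathbf w)$, the variable $i_B$ is $K\sqrt N$-Lipschitz on the convex set $\{\|\mathbf A\|\le K,\ \|\mathbf w\|\le K\sqrt N\}$. The complement of this set has probability at most $e^{-cN}$.

Extend $i_B$ from this set to a globally Lipschitz function. Since $\mathbb Ei_B^2\le KN^2$, this changes the mean by $o(1)$. Gaussian concentration [20] then gives $\Pr(\mathcal F_B)\le Ke^{-cN}$. For large $n$, the sum over at most $2^{N/n}$ sets tends to zero.

The expected fraction of wrong blocks is therefore at most $\alpha_n+o(1)$, and $\alpha_n<e^{-nE}$ for large $n$. There are finitely many codebooks of the given size, and their empirical frequencies converge in probability. For each $N$, we can thus fix a realization satisfying this error bound, with frequencies tending to uniform. This is a multi-rate code, so $E_{\rm opt}(R)\ge E_r(R)$.

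*Comparison.* Let $F(\theta_{E_{\rm cr}})<R<C$. If $R\le C_{\mathcal S}(\rho^*)$, then $C_{\mathcal S}(F^{-1}(R))=R>R_{\rm cr}$, and both exponents equal $E_r(R)$. Otherwise $C_{\mathcal S}(F^{-1}(R))>R$, and (6) gives $E_{\rm AMP}(R)<E_r(R)\le E_{\rm opt}(R)$. ∎

## APPENDIX E: PROOFS OF PROPOSITION 2 AND THEOREM 3

*Proposition 2.* We use a discrete-time change of drift. Fix $m$, and put

$$\tau=\frac\theta m,\qquad\omega_j=\omega((j-1)\tau),\qquad t_j=\tau+(\gamma-\theta)\frac{1/\omega_j}{\sum_k1/\omega_k},\qquad 1\le j\le m.$$

Under a law $P$, let $\mathbf y_j=\sqrt{t_j}\,\mathbf x+\mathbf z_j$. Since $\sum_jt_j=\gamma$, these observations are equivalent to one observation at SNR $\gamma$.

Under a second law $\tilde P$, let

$$\mathbf u_j=\sqrt\tau\,\mathbf x+\mathbf z_j,\qquad\hat{\mathbf x}_j=\mathbb E[\mathbf x|\mathbf u_1,\dots,\mathbf u_{j-1}],\qquad\mathbf y_j=\mathbf u_j+(\sqrt{t_j}-\sqrt\tau)\hat{\mathbf x}_j .$$

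The map from $(\mathbf u_j)$ to $(\mathbf y_j)$ is causal and invertible. Thus every decoder has error at least $p(\theta)$ under $\tilde P$.

Given $\mathbf x$ and the past, the means of $\mathbf y_j$ under the two laws differ by $(\sqrt{t_j}-\sqrt\tau)(\mathbf x-\hat{\mathbf x}_j)$. The chain rule for relative entropy gives

$$D_{\rm KL}(\tilde P\|P)=\frac n2\sum_j(\sqrt{t_j}-\sqrt\tau)^2\omega_j\le\frac n8\sum_j\frac{(t_j-\tau)^2}{\tau}\,\omega_j=\frac{n(\gamma-\theta)^2}{8\tau\sum_j1/\omega_j}.$$

Apply data processing to the error event of the ML decoder for $P$. This gives $D_{\rm KL}(\tilde P\|P)\ge p(\theta)\log(1/p(\gamma))-\log2$. Now let $m\to\infty$. ∎

*Theorem 3.* Take linear codes with rates at least $R-o(1)$ and $P_{\rm AMP}\le e^{-nE}$, where $E>0$. Fix $0<\theta'<\theta$. By (3) and Lemma 2, $\rho_\infty\ge\theta'$ for large $n$. Hence $\omega\le\omega^*$ on $(0,\theta']$.

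Let $\iota$ be minus the logarithm of the posterior probability of the true message on $W_{\theta'}$:

$$\iota=\log\sum_{\mathbf x'\in\mathcal C}\exp\Big(\sqrt{\theta'}\langle\mathbf z,\mathbf x'-\mathbf x\rangle-\tfrac{\theta'}2\|\mathbf x'-\mathbf x\|^2\Big).$$

Its mean is the equivocation, which is at least $n(R-F(\theta')-o(1))\ge2n\zeta$ for some fixed $\zeta>0$. By linearity, its law does not depend on the transmitted word. It is also $2\sqrt{\theta'n}$-Lipschitz in $\mathbf z$. Gaussian concentration gives $\Pr(\iota\le n\zeta)\to0$.

The probability of a correct decision with $\iota>n\zeta$ is at most $e^{-n\zeta}$. Hence $p(\theta')\to1$.

Apply Proposition 2 at $\theta'$, using $p(\gamma)\le e^{-nE}$ and $\omega\le\omega^*$. Divide by $n$, let $n\to\infty$, and then let $\theta'\uparrow\theta$. This proves the bound.

The asymptotic form follows from

$$\int_0^\theta\frac{d\rho}{\omega^*(\rho)}\sim\beta\gamma^2\log\frac1{\gamma-\theta},\qquad C-R\sim\frac{(\gamma-\theta)^2}{4\beta\gamma^2}.\qquad∎$$
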